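\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=1.02in]{geometry}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\Prox}{{\rm Prox}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\oO}{\overline{\Omega}}
\newcommand{\oT}{\overline{\Theta}}
\newcommand{\oX}{\overline{X}}
\newcommand{\oA}{\overline{A}}

\title{{\Large\bf A Contraction Proof of KKT Stability for Group Graphical Lasso Problems}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The group graphical Lasso model estimates several precision matrices with a common sparsity pattern. Zhang, Zhang, Sun, and Toh proved that all generalized Jacobians of its Karush-Kuhn-Tucker (KKT) system are nonsingular at the solution, and that its KKT solution mapping is Lipschitz continuous near the origin. In this paper, we derive both assertions from one elementary fact: up to translations, the reflected proximal mapping of the loss is the matrix function $\sqrt{x^2+4}$, which is a contraction on every bounded set. The proof needs no implicit function theorem, no nonsmooth chain rule, and no formula for the derivative of a proximal mapping. It applies to every closed proper convex regularizer and gives explicit constants. We also deduce the primal-dual convergence rate that those authors stated for their proximal point dual Newton algorithm (PPDNA).
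\end{abstract}

{\small
\noindent{\bf Keywords.} Group Graphical Lasso, Lipschitz Continuity, Reflected Proximal Mapping, Contraction

\smallskip
\noindent{\bf AMS Subject Classification.} 90C25, 90C31, 47H09.}

\section{Introduction}
Given sample covariance matrices $S^{(1)},\dots,S^{(K)}$ of order $p$, a joint graphical model estimates the precision matrices $\Theta=(\Theta^{(1)},\dots,\Theta^{(K)})$ by solving
\begin{equation}\label{model}
\min_{\Theta}~\sum_{k=1}^K\Big(-\log\det\Theta^{(k)}+\langle S^{(k)},\Theta^{(k)}\rangle\Big)+\cP(\Theta).
\end{equation}
Our standing assumptions are that $\cP$ is closed, proper and convex, and that the minimum is finite and attained. The main example is the group graphical Lasso (GGL) regularizer of Danaher, Wang, and Witten \cite{DWW}:
\begin{equation}\label{GGL}
\cP(\Theta)=\sum_{i\neq j}\big(\lambda_1\|\Theta_{[ij]}\|_1+\lambda_2\|\Theta_{[ij]}\|\big),\qquad
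\Theta_{[ij]}:=(\Theta^{(1)}_{ij},\dots,\Theta^{(K)}_{ij}),\quad\lambda_1,\lambda_2>0.
\end{equation}

Zhang, Zhang, Sun, and Toh \cite{ZZST} solve the GGL model by a proximal point dual Newton algorithm (PPDNA). Their main theoretical result \cite[Theorem 3.1]{ZZST}, on which the convergence rate rests, has two parts: (a) the partial Clarke Jacobians of the Karush-Kuhn-Tucker (KKT) system are nonsingular at the solution; (b) the KKT solution mapping is Lipschitz continuous near the origin. They obtain (a) from a nonsmooth chain rule \cite{Sun}, the derivative of the proximal mapping of $-\log\det$ \cite{WST}, and two results on generalized Jacobians of projections \cite{SQ}, which apply because $\cP$ is positively homogeneous. Clarke's implicit function theorem \cite{Clarke} then gives (b).

Statements of type (b) also follow from the general theory of strongly regular and locally strongly monotone inclusions \cite{DR,MN}. Passing from (b) to (a) is a separate matter, since a mapping with a Lipschitz inverse can have a singular Clarke Jacobian. Tang and Wang \cite{TW} prove such an equivalence for a class of composite problems by second order analysis. For the ordinary graphical Lasso, Chen, Xu, and Z\"ahle \cite{CXZ} prove Lipschitz dependence on the covariance matrix by smoothing and an implicit function theorem. The weaker property of metric subregularity of KKT mappings was studied recently by Li and Li \cite{LL}.

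Our goal is to prove (a) and (b) directly from a single inequality. The tools are classical. The change of variables that we use is due to Minty \cite{Minty}, and our fixed point mapping is a perturbed Peaceman-Rachford operator \cite{LM}. Giselsson and Boyd \cite{GB} showed that a smooth strongly convex function has a contractive reflected proximal mapping. Proposition \ref{prop-contr} is a local, explicit instance of that principle. Contractions were used in sensitivity analysis by Robinson \cite{Robinson} and Dafermos \cite{Dafermos}, and in the analysis of a graphical Lasso algorithm by Guillot et al. \cite{GISTA}. Closest in spirit is the work of Bolte, Pauwels, and Silveti-Falls \cite{BPS}, who use contractivity of the forward-backward mapping to differentiate solutions of monotone inclusions. The contributions of this paper are the following.
\begin{itemize}
\item[1.] We observe that the KKT system of \cite{ZZST}, as it stands, couples a local contraction with a nonexpansive mapping. Part (a) then reduces to an inequality $a\le qa$ with $q<1$, and part (b) to Banach's fixed point theorem. The whole proof consists of Proposition \ref{prop-contr} and the proof of Theorem \ref{th-main}.
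\item[2.] The proof uses neither homogeneity of $\cP$ nor directional differentiability of $\Prox_{\cP}$. It gives a neighborhood and a Lipschitz constant that depend only on the extreme eigenvalues of the solution.
\item[3.] We supply a step in the convergence theorem \cite[Theorem 4.1]{ZZST}. That theorem estimates the primal-dual triple, whereas the result of Rockafellar \cite{Rock} invoked for it estimates the primal pair. This step is an addition to the argument in \cite{ZZST}, and we claim no simplification for it.
\end{itemize}

Section \ref{sec:pre} proves the contraction inequality, and section \ref{sec:kkt} proves the main theorem. Section \ref{sec:ppdna}, which is not needed for the main theorem, treats the PPDNA. Section \ref{sec:end} contains closing remarks.

\medskip
\noindent{\it Notation.}
\begin{itemize}
\item $\bZ$ is the space of $K$-tuples of real symmetric $p\times p$ matrices. We identify a tuple, such as $S=(S^{(1)},\dots,S^{(K)})$, with the corresponding block diagonal matrix. The positive definite elements form the set $\bZ_{++}$.
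\item $\|\cdot\|$ is the Euclidean (Frobenius) norm, also on product spaces, and $\|\cdot\|_2$ is the spectral norm.
\item The Clarke Jacobian $\partial\cH(u)$ of a Lipschitz mapping $\cH$ is the convex hull of all limits of derivatives $\cH'(u_i)$, where $u_i\to u$ and $\cH$ is differentiable at each $u_i$.
\end{itemize}

\section{Preliminaries}\label{sec:pre}
\subsection{Reflected proximal mappings}
For a closed proper convex function $g$ on $\bZ$, let $\Prox_g(u)$ be the minimizer of $g+\frac12\|\cdot-u\|^2$. Moreau's identity states that $\Prox_g+\Prox_{g^*}=I$, where $g^*$ is the conjugate of $g$. The reflected proximal mapping is
$$
R_g:=2\Prox_g-I=\Prox_g-\Prox_{g^*}=I-2\Prox_{g^*}.
$$
The optimality condition for $\Prox_g$ reads
\begin{equation}\label{minty}
y\in\partial g(x)\iff x=\Prox_g(x+y)\iff x-y=R_g(x+y).
\end{equation}
The difference $(\Delta x,\Delta y)$ of two points in the graph of $\partial g$ satisfies $\langle\Delta x,\Delta y\rangle\ge0$, that is, $\|\Delta x-\Delta y\|\le\|\Delta x+\Delta y\|$. Hence $R_g$ is nonexpansive, and so are $\Prox_g$ and $\Prox_{g^*}$.

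\subsection{A contraction property of the log-determinant function}
Let $f(\Omega):=-\log\det\Omega+\langle S,\Omega\rangle$ on $\bZ_{++}$ and $f:=+\infty$ elsewhere. The objective in \eqref{model} is $f+\cP$, and $\nabla f(\Omega)=S-\Omega^{-1}$.

\begin{proposition}\label{prop-contr}
If $A,A'\in\bZ$ satisfy $\|A-S\|_2\le r$ and $\|A'-S\|_2\le r$, then
$$
\|R_f(A)-R_f(A')\|\le\frac{r}{\sqrt{r^2+4}}\,\|A-A'\|.
$$
\end{proposition}
\begin{proof}
Put $\Omega=\Prox_f(A)$ and $\psi(x)=\sqrt{x^2+4}$. By \eqref{minty},
$$
A-S=\Omega-\Omega^{-1},\qquad R_f(A)+S=\Omega+\Omega^{-1}=\psi(A-S).
$$
We now use the standard argument for matrix functions in the Frobenius norm (cf.\ \cite{Kittaneh}). Let $\{u_i\}$ and $\{v_j\}$ be orthonormal eigenbases of $A-S$ and $A'-S$, with eigenvalues $a_i,b_j\in[-r,r]$. Then
$$
u_i^T\big(R_f(A)-R_f(A')\big)v_j=\big(\psi(a_i)-\psi(b_j)\big)u_i^Tv_j,\qquad
u_i^T(A-A')v_j=(a_i-b_j)u_i^Tv_j.
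$$
Since $|\psi'|\le r/\sqrt{r^2+4}$ on $[-r,r]$, squaring and summing over $i,j$ gives the claim.
\end{proof}

\section{Lipschitz continuity of the KKT solution mapping}\label{sec:kkt}
For $w=(U,V,W)\in\bZ^3$, the perturbed problem of \cite{ZZST} is
$$
\min_{\Omega,\Theta}\big\{f(\Omega)+\cP(\Theta)-\langle U,\Omega\rangle-\langle V,\Theta\rangle\;\big|\;\Omega-\Theta+W=0\big\}.
$$
The KKT solution mapping assigns to $w$ the set $\cS(w)$ of triples $(\Omega,\Theta,X)$ with
\begin{equation}\label{kkt}
U-X\in\partial f(\Omega),\qquad V+X\in\partial\cP(\Theta),\qquad\Omega-\Theta+W=0.
\end{equation}
In \cite{ZZST} this system is written as $\cH=(\cH_1,\cH_2,\cH_3)=0$. The first expression in each line below is the definition given there, and the second follows from $\Prox_{g^*}=(I-R_g)/2$:
\begin{equation}\label{H}
\begin{aligned}
\cH_1&:=X-U+\Prox_{f^*}(\Omega-X+U)=\tfrac12\big(\Omega+X-U-R_f(\Omega-X+U)\big),\\
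\cH_2&:=-X-V+\Prox_{\cP^*}(\Theta+X+V)=\tfrac12\big(\Theta-X-V-R_{\cP}(\Theta+X+V)\big),\\
\cH_3&:=\Omega-\Theta+W.
\end{aligned}
\end{equation}
We regard $\cH$ as a function of $(w,(\Omega,\Theta,X))$. The set $\partial_{(\Omega,\Theta,X)}\cH$ consists of the operators $\cG$ such that $(\mathcal{M},\cG)\in\partial\cH$ for some $\mathcal{M}$.

Let $\oO=\oT$ solve \eqref{model} and put $\oX:=-\nabla f(\oO)$. As $f$ is smooth near $\oO$, optimality gives $\oX\in\partial\cP(\oT)$, so $(\oO,\oT,\oX)\in\cS(0)$. Set
$$
\oA:=\oO-\oX=S+\oO-\oO^{-1},\qquad r:=1+\|\oO-\oO^{-1}\|_2,\qquad q:=\frac{r}{\sqrt{r^2+4}}\in(0,1).
$$
By Proposition \ref{prop-contr}, $R_f$ is $q$-Lipschitz on the ball $\bB:=\{A\in\bZ\,|\,\|A-\oA\|\le1\}$.

\begin{theorem}\label{th-main}
Under the standing assumptions, the following statements are true.
\begin{itemize}
\item[(a)] Every $\cG\in\partial_{(\Omega,\Theta,X)}\cH(0,(\oO,\oT,\oX))$ is nonsingular.
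\item[(b)] Let $\mathcal{N}:=\{w\in\bZ^3\,|\,\|w\|\le(1-q)/4\}$ and $\kappa:=8/(1-q)$. Then $\cS(w)$ is a singleton for each $w\in\mathcal{N}$, and
\begin{equation}\label{lip}
\|\cS(w)-\cS(w')\|\le\kappa\|w-w'\|,\quad\forall\,w,w'\in\mathcal{N}.
\end{equation}
\end{itemize}
\end{theorem}
\begin{proof}
(a) Fix $D=(\Delta\Omega,\Delta\Theta,\Delta X)$. Consider a point at which $\cH$ is differentiable and $\Omega-X+U$ is interior to $\bB$. Taking difference quotients in \eqref{H}, we see that the derivative $(G_1,G_2,G_3)$ of $\cH$ in the direction $(0,D)$ satisfies
$$
\begin{aligned}
\|2G_1-(\Delta\Omega+\Delta X)\|&\le q\|\Delta\Omega-\Delta X\|,\\
\|2G_2-(\Delta\Theta-\Delta X)\|&\le\|\Delta\Theta+\Delta X\|,\qquad G_3=\Delta\Omega-\Delta\Theta.
\end{aligned}
$$
These conditions on $(G_1,G_2,G_3)$ are preserved by limits and convex combinations, so $\cG D$ satisfies them too. If $\cG D=0$, they give $\Delta\Omega=\Delta\Theta$ and
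$$
\|\Delta\Omega+\Delta X\|\le q\|\Delta\Omega-\Delta X\|\le q\|\Delta\Omega+\Delta X\|.
$$
Both norms therefore vanish, and $D=0$.

(b) By \eqref{minty}, the solutions of the first and third conditions in \eqref{kkt} are parametrized by $A=\Omega-X+U\in\bZ$:
\begin{equation}\label{param}
(\Omega,\Theta,X)=\big(\Prox_f(A),\;\Prox_f(A)+W,\;U-\Prox_{f^*}(A)\big).
\end{equation}
For this triple, $\Theta+X=R_f(A)+U+W$ and $\Theta-X=A-U+W$. The remaining condition, $\Theta-X-V=R_{\cP}(\Theta+X+V)$, thus becomes
$$
A=T_w(A):=R_{\cP}\big(R_f(A)+U+V+W\big)+U+V-W.
$$
By Proposition \ref{prop-contr}, $T_w$ strictly decreases the distance between any two distinct points of $\bZ$, so it has at most one fixed point. Moreover, $T_0(\oA)=\oA$, and since $\|U+V\pm W\|\le2\|w\|$,
\begin{equation}\label{T}
\|T_w(A)-T_{w'}(A')\|\le q\|A-A'\|+4\|w-w'\|,\quad\forall\,A,A'\in\bB,\;\;w,w'\in\bZ^3.
\end{equation}
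Taking $(w',A')=(0,\oA)$ shows that $T_w$ maps $\bB$ into itself when $w\in\mathcal{N}$. Banach's theorem gives a fixed point $A_w\in\bB$, so $\cS(w)$ is a singleton. Applied to two fixed points, \eqref{T} gives $(1-q)\|A_w-A_{w'}\|\le4\|w-w'\|$. Finally, by \eqref{param},
$$
\|\cS(w)-\cS(w')\|\le\sqrt3\,\|A_w-A_{w'}\|+\|w-w'\|\le\frac{8}{1-q}\|w-w'\|,
$$
which is \eqref{lip}.
\end{proof}

\section{Application to the proximal point dual Newton algorithm}\label{sec:ppdna}
Let $\Omega_0,\Theta_0\in\bZ_{++}$ and $0<\sigma_t\uparrow\sigma_\infty\le\infty$. Write $u=(\Omega,\Theta)$, $u_t=(\Omega_t,\Theta_t)$ and $\bar u=(\oO,\oT)$. Let $\Phi(u)$ equal $f(\Omega)+\cP(\Theta)$ if $\Omega=\Theta$, and $+\infty$ otherwise. Step $t$ of the PPDNA approximately minimizes $\Phi_t(u):=\Phi(u)+\|u-u_t\|^2/(2\sigma_t)$. It finds an approximate multiplier $X_{t+1}$ by a semismooth Newton method and sets
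\begin{equation}\label{update}
\Omega_{t+1}=\Theta_{t+1}=\Prox_{\sigma_tf}(\Omega_t-\sigma_tX_{t+1}).
\end{equation}
The stopping criteria of \cite{ZZST} bound the duality gap of this subproblem. By weak duality they imply, respectively,
\begin{align}
\Phi_t(u_{t+1})-\min\Phi_t&\le\varepsilon_t^2/(2\sigma_t),\tag{A$'$}\label{A}\\
\Phi_t(u_{t+1})-\min\Phi_t&\le\gamma_t^2\|u_{t+1}-u_t\|^2/(2\sigma_t),\tag{B$'$}\label{B}
\end{align}
where $\varepsilon_t\ge0$ and $\gamma_t\in[0,1)$ are summable. We use nothing else about the algorithm. In this section, $\kappa$ is any constant for which \eqref{lip} holds on some neighborhood of the origin, and
$$
\varrho_t:=\frac{\kappa(\kappa^2+\sigma_t^2)^{-1/2}+\gamma_t}{1-\gamma_t}\;\to\;\varrho_\infty:=\kappa(\kappa^2+\sigma_\infty^2)^{-1/2}<1,
$$
with $\varrho_\infty=0$ if $\sigma_\infty=\infty$. For $t\ge1$ we denote the errors by
$$
e_t:=\Omega_t-\oO,\qquad x_t:=X_t-\oX,\qquad z_t:=(e_t,e_t,x_t)=(\Omega_t,\Theta_t,X_t)-(\oO,\oT,\oX).
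$$
With $\beta(e):=\nabla f(\oO+e)-\nabla f(\oO)$, the update \eqref{update} says that
\begin{equation}\label{x}
x_{t+1}=(e_t-e_{t+1})/\sigma_t-\beta(e_{t+1}).
\end{equation}

\subsection{Global convergence and the primal rate}
We use Rockafellar's theorems \cite[Theorems 1 and 2]{Rock} in the following form. Let $\mathcal{T}$ be a maximal monotone operator on a Euclidean space with a unique zero $\bar u$, and put $\delta_t:=\|u_{t+1}-(I+\sigma_t\mathcal{T})^{-1}u_t\|$. If $\delta_t\le\varepsilon_t$, then $u_t\to\bar u$. Suppose also that $\delta_t\le\gamma_t\|u_{t+1}-u_t\|$, and that $\|u-\bar u\|\le\kappa\|v\|$ whenever $v\in\mathcal{T}(u)$ is small enough. Then $\|u_{t+1}-\bar u\|\le\varrho_t\|u_t-\bar u\|$ for all large $t$.

\begin{proposition}\label{prop-primal}
Under \eqref{A}, $z_t\to0$. If \eqref{B} also holds, then $\|e_{t+1}\|\le\varrho_t\|e_t\|$ for all large $t$.
\end{proposition}
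\begin{proof}
Take $\mathcal{T}=\partial\Phi$. Strong convexity gives $\delta_t^2/(2\sigma_t)\le\Phi_t(u_{t+1})-\min\Phi_t$, and hence the required bounds on $\delta_t$. Since $\Phi$ is strictly convex, $\mathcal{T}^{-1}(U,V)$ is the primal part of $\cS(U,V,0)$ for small $(U,V)$. Thus \eqref{lip} supplies the last hypothesis. Finally, $e_t\to0$ implies $x_t\to0$ by \eqref{x}.
\end{proof}

\subsection{Linear rate of the primal-dual iterates}
The subproblem has no proximal term in $X$, so the same rate for $z_t$ needs a further argument. From now on, $\cP$ is the GGL regularizer \eqref{GGL}, both criteria hold, and $F:=f+\cP$.

For $t\ge1$, let $\oO+y_t$ be the exact minimizer of $F+\|\cdot-\Omega_t\|^2/\sigma_t$, and put $d_t:=(e_t-y_t)/\sigma_t$. Optimality, nonexpansiveness and \eqref{B} give
\begin{equation}\label{y}
2d_t\in\partial F(\oO+y_t),\qquad\|y_t\|\le\|e_t\|,\qquad\|e_{t+1}-y_t\|\le\gamma_t\|e_{t+1}-e_t\|.
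\end{equation}
If some $e_t$ vanishes, then all later $z_t$ vanish by \eqref{y} and \eqref{x}. We may therefore assume that $e_t\ne0$ for all $t\ge1$.

The next lemma shows that successive errors become parallel when $\sigma_t$ is bounded. Its proof is a perturbed form of the monotonicity argument for nonlinear power methods; cf.\ \cite{BHPG,HL}.

\begin{lemma}\label{lem-align}
If $\sigma_\infty<\infty$, then $e_{t+1}=\nu e_t+o(\|e_t\|)$ for some $\nu\in[0,1)$.
\end{lemma}
\begin{proof}
Let $\cP_0$ be the sum of those terms $\lambda_1|\Theta^{(k)}_{ij}|$ and $\lambda_2\|\Theta_{[ij]}\|$ of $\cP$ that vanish at $\oO$. Then $F(\oO+e)=F_0(e)+\cP_0(e)$, where $F_0$ is convex and smooth near $0$. The function $s:=\cP_0+\langle\nabla F_0(0),\cdot\rangle$ is sublinear, and $0\in\partial s(0)$ by optimality, so $s\ge0$. Put $M_t:=I+\frac{\sigma_t}{2}\nabla^2F_0(0)\succeq I$. By \eqref{y},
\begin{equation}\label{expand}
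e_t=M_ty_t+\tfrac{\sigma_t}{2}n_t+O(\|e_t\|^2)\quad\hbox{for some }n_t\in\partial s(y_t).
\end{equation}
In particular, $n_t=O(\|e_t\|)$.

We first show that $s(y_t)=O(\|e_t\|^3)$. The function $s$ is a sum of support functions of sets $C_J\ni0$ over disjoint blocks $J$ of entries. A block is either a zero group of $\oO$, or a zero off-diagonal entry in a nonzero group. Accordingly, $C_J$ is a translate of a cube plus a ball of radius $\lambda_2$, or of $[-\lambda_1,\lambda_1]$. In both cases it is a union of closed balls of radius $\lambda:=\min\{\lambda_1,\lambda_2\}$.

Let $n\in\partial s(y)$ be small, so that $n_J$ maximizes $\langle\cdot,y_J\rangle$ over $C_J$. If $0$ is interior to $C_J$, then so is $n_J$, which forces $y_J=0$. If $0$ is not interior and $y_J\ne0$, then $C_J$ contains the ball of radius $\lambda$ centered at $n_J-\lambda y_J/\|y_J\|$, and this center has norm at least $\lambda$. Expanding the square gives $2\lambda\langle n_J,y_J\rangle\le\|n_J\|^2\|y_J\|$. Summing over $J$ yields $s(y)=O(\|n\|^2\|y\|)$, as required.

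Now put $\nu_t:=\|e_{t+1}\|/\|e_t\|$ and $\eta_t:=\gamma_t+\gamma_{t+1}+\|e_t\|+\sigma_{t+1}-\sigma_t$. By Proposition \ref{prop-primal}, $\limsup\nu_t<1$ and $\sum\eta_t<\infty$. By \eqref{y}, the vectors $y_t,y_{t+1}$ differ from $e_{t+1},e_{t+2}$ by $O(\eta_t\|e_t\|)$. Also $M_{t+1}=M_t+O(\eta_t)$. Take inner products of \eqref{expand} at $t$ with $y_t$, and of \eqref{expand} at $t+1$ with $y_{t+1}$ and with $y_t$. Since $\langle n_j,y_j\rangle=s(y_j)\ge0$ and $\langle n_{t+1},y_t\rangle\le s(y_t)=O(\|e_t\|^3)$, we obtain
$$
\begin{aligned}
\langle M_ty_t,y_t\rangle&\le\big(\nu_t+O(\eta_t)\big)\|e_t\|^2,\\
\langle M_ty_{t+1},y_{t+1}\rangle&\le\big(\nu_t^2\nu_{t+1}+O(\eta_t)\big)\|e_t\|^2,\\
\langle M_ty_{t+1},y_t\rangle&\ge\big(\nu_t^2-O(\eta_t)\big)\|e_t\|^2.
\end{aligned}
$$
Expanding the quadratic form of $M_t\succeq I$ at $y_{t+1}-\nu_ty_t$ gives
\begin{equation}\label{mono}
\frac{\|y_{t+1}-\nu_ty_t\|^2}{\|e_t\|^2}\le\nu_t^2(\nu_{t+1}-\nu_t)+O(\eta_t)\le\frac{\nu_{t+1}^3-\nu_t^3}{3}+O(\eta_t).
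\end{equation}
Thus the bounded sequence $\nu_t^3$ is nondecreasing up to summable errors, and $\nu_t$ has a limit $\nu\in[0,1)$. If $\nu=0$, we are done. If $\nu>0$, then \eqref{mono} gives $e_{t+2}-\nu e_{t+1}=o(\|e_t\|)=o(\|e_{t+1}\|)$.
\end{proof}

We can now prove \cite[Theorem 4.1]{ZZST} with its stated rate.

\begin{theorem}
For the GGL model, the PPDNA iterates converge to $(\oO,\oT,\oX)$ under \eqref{A}. If \eqref{B} also holds, then for all large $t$,
$$
\|(\Omega_{t+1},\Theta_{t+1},X_{t+1})-(\oO,\oT,\oX)\|\le\varrho_t\|(\Omega_t,\Theta_t,X_t)-(\oO,\oT,\oX)\|.
$$
\end{theorem}
\begin{proof}
Convergence was shown in Proposition \ref{prop-primal}. Put $\hat z_t:=(y_t,y_t,d_t-\beta(y_t))$. By \eqref{y} and \eqref{kkt}, $\hat z_t=\cS(d_t,d_t,0)-\cS(0)$. Since $d_t\to0$, for large $t$ we have
\begin{equation}\label{zhat}
\sqrt2\,\|y_t\|\le\|\hat z_t\|\le\sqrt2\,\kappa\|d_t\|.
\end{equation}

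{\it Case 1: $\sigma_\infty<\infty$.} As $\beta$ is differentiable at $0$, Lemma \ref{lem-align} and \eqref{x} give $z_{t+1}=\nu z_t+o(\|e_{t-1}\|)$. Also $e_{t-1}=O(\|z_t\|)$ by \eqref{x}. Hence $\|z_{t+1}\|/\|z_t\|\to\nu$. By \eqref{y}, $y_t=\nu e_t+o(\|e_t\|)$, so \eqref{zhat} yields $\nu\le\kappa(1-\nu)/\sigma_\infty$. Therefore $\nu\le\kappa/(\kappa+\sigma_\infty)<\varrho_\infty$, and the estimate follows.

{\it Case 2: $\sigma_\infty=\infty$.} Every subgradient of $\cP$ has zero diagonal, so comparing $\cS(0,\epsilon I,0)$ with $\cS(0)$ shows that $\kappa\ge1$. The function $F$ is $\mu$-strongly convex near $\oO$ for some $\mu>0$. For large $t$ we thus have $2\langle d_t,y_t\rangle\ge\mu\|y_t\|^2$, and
\begin{equation}\label{energy}
\|e_t\|^2=\|y_t+\sigma_td_t\|^2\ge\mu\sigma_t\|y_t\|^2+\sigma_t^2\|d_t\|^2.
\end{equation}
We claim that, for large $t$,
\begin{equation}\label{exact}
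(1+\sigma_t^2/\kappa^2)\|\hat z_t\|^2\le2\|e_t\|^2\le\|z_t\|^2.
\end{equation}
When $\mu\sigma_t\|y_t\|^2\ge\kappa^2\|d_t\|^2$, this follows from \eqref{zhat} and \eqref{energy}. For the other indices, $\|y_t\|=O(\sigma_t^{-1/2}\|d_t\|)$. Then $\|\hat z_t\|\le(1+o(1))\|d_t\|\le(1+o(1))\|e_t\|/\sigma_t$, and \eqref{exact} follows from $\kappa\ge1$.

Finally, strong convexity and \eqref{B} give $\frac{\mu}{2}\|e_{t+1}-y_t\|^2\le\gamma_t^2\|e_{t+1}-e_t\|^2/\sigma_t$. By \eqref{x},
$$
\|z_{t+1}-\hat z_t\|=O(\|e_{t+1}-y_t\|)=O(\gamma_t\sigma_t^{-1/2}\|e_t\|),
$$
which is at most $\gamma_t\|z_t\|$ for large $t$. Together with \eqref{exact}, this gives $\|z_{t+1}\|\le\varrho_t\|z_t\|$.
\end{proof}

\section{Concluding remarks}\label{sec:end}
We have obtained both parts of the stability theorem of \cite{ZZST} from the fact that $\sqrt{x^2+4}$ has slope less than one in absolute value. The regularizer enters that proof only through the nonexpansiveness of $R_{\cP}$. Theorem \ref{th-main} and Proposition \ref{prop-primal} therefore also cover fused penalties, convex constraints, and the Laplacian penalty, which fails the homogeneity condition of \cite[section 4.4]{ZZST}. The special form \eqref{GGL} was used only to carry the rate $\varrho_t$ from the primal pair to the primal-dual triple.

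\begin{thebibliography}{99}\small
\bibitem{BPS} J. Bolte, E. Pauwels, and A. Silveti-Falls, {\it Differentiating nonsmooth solutions to parametric monotone inclusion problems}, arXiv:2212.07844.
\bibitem{BHPG} L. Bungert, E. Hait-Fraenkel, N. Papadakis, and G. Gilboa, {\it Nonlinear power method for computing eigenvectors of proximal operators and neural networks}, arXiv:2003.04595.
\bibitem{CXZ} R. Chen, H. Xu, and H. Z\"ahle, {\it Distributional stability of sparse inverse covariance matrix estimators}, arXiv:2407.05110.
\bibitem{Clarke} F. H. Clarke, {\it Optimization and Nonsmooth Analysis}, SIAM, 1990.
\bibitem{Dafermos} S. Dafermos, {\it Sensitivity analysis in variational inequalities}, Math. Oper. Res., 13 (1988), pp. 421--434.
\bibitem{DWW} P. Danaher, P. Wang, and D. M. Witten, {\it The joint graphical lasso for inverse covariance estimation across multiple classes}, J. R. Stat. Soc. Ser. B, 76 (2014), pp. 373--397.
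\bibitem{DR} A. L. Dontchev and R. T. Rockafellar, {\it Implicit Functions and Solution Mappings}, 2nd ed., Springer, 2014.
\bibitem{GB} P. Giselsson and S. Boyd, {\it Linear convergence and metric selection for Douglas-Rachford splitting and ADMM}, IEEE Trans. Automat. Control, 62 (2017), pp. 532--544.
\bibitem{GISTA} D. Guillot, B. Rajaratnam, B. T. Rolfs, A. Maleki, and I. Wong, {\it Iterative thresholding algorithm for sparse inverse covariance estimation}, arXiv:1211.2532.
\bibitem{HL} R. Hynd and E. Lindgren, {\it Approximation of the least Rayleigh quotient for degree $p$ homogeneous functionals}, arXiv:1602.04700.
\bibitem{Kittaneh} F. Kittaneh, {\it On Lipschitz functions of normal operators}, Proc. Amer. Math. Soc., 94 (1985), pp. 416--418.
\bibitem{LL} J. Li and Q. Li, {\it Primal-dual error bounds and KKT metric subregularity in convex composite optimization}, arXiv:2610.08587.
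\bibitem{LM} P.-L. Lions and B. Mercier, {\it Splitting algorithms for the sum of two nonlinear operators}, SIAM J. Numer. Anal., 16 (1979), pp. 964--979.
\bibitem{Minty} G. J. Minty, {\it Monotone (nonlinear) operators in Hilbert space}, Duke Math. J., 29 (1962), pp. 341--346.
\bibitem{MN} B. S. Mordukhovich and T. T. A. Nghia, {\it Local strong maximal monotonicity and full stability for parametric variational systems}, arXiv:1409.2018.
\bibitem{Robinson} S. M. Robinson, {\it Strongly regular generalized equations}, Math. Oper. Res., 5 (1980), pp. 43--62.
\bibitem{Rock} R. T. Rockafellar, {\it Monotone operators and the proximal point algorithm}, SIAM J. Control Optim., 14 (1976), pp. 877--898.
\bibitem{Sun} D. Sun, {\it The strong second-order sufficient condition and constraint nondegeneracy in nonlinear semidefinite programming and their implications}, Math. Oper. Res., 31 (2006), pp. 761--776.
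\bibitem{SQ} D. Sun and L. Qi, {\it Solving variational inequality problems via smoothing-nonsmooth reformulations}, J. Comput. Appl. Math., 129 (2001), pp. 37--62.
\bibitem{TW} P. Tang and C. Wang, {\it Perturbation analysis of a class of composite optimization problems}, arXiv:2401.10728.
\bibitem{WST} C. Wang, D. Sun, and K.-C. Toh, {\it Solving log-determinant optimization problems by a Newton-CG primal proximal point algorithm}, SIAM J. Optim., 20 (2010), pp. 2994--3013.
\bibitem{ZZST} Y. Zhang, N. Zhang, D. Sun, and K.-C. Toh, {\it A proximal point dual Newton algorithm for solving group graphical Lasso problems}, SIAM J. Optim., 30 (2020), pp. 2197--2220; arXiv:1906.04647.
\end{thebibliography}

\end{document}
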